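# The regularity implied by Brezis's inequality $|x-J_tx|\le M|x-S(t)x|$: exponent 1/2 and a logarithm

Claude

*Autonomous unpublished manuscript*

We examine how much of the smoothing effect of convex gradient flows follows from a single inequality. Let $A$ be a maximal monotone operator in a real Hilbert space $H$. Put $C=\overline{D(A)}$ and $J_t=(I+tA)^{-1}$, and let $S(t)$ be the contraction semigroup on $C$ generated by $-A$. Brezis [1, (13)] states that

$$|x-J_tx|\le M\,|x-S(t)x|\qquad \forall x\in C,\ \forall t>0 \tag{1}$$

holds with $M=1+1/\sqrt2$ when $A$ is a subdifferential, and notes that it fails for a rotation. Using the smoothing effect, he also removes the equicontinuity condition from his compactness criterion when $A$ is a subdifferential. Here (1), with some $M\ge1$, will be the only hypothesis on $A$.

In §I we observe that (1) forces a linear semigroup to be analytic. In contrast, a nonlinear semigroup can satisfy (1) with Brezis's constant and have an orbit that never enters $D(A)$.

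In §II we prove that (1) nevertheless has a regularizing effect. At positive times every orbit has modulus of continuity $O\big(h^{1/2}(\log 1/h)^{\gamma}\big)$, with $\gamma=\log_2M+10$. Two results known for subdifferentials then extend to every operator satisfying (1).

In §III we show that the logarithm cannot be removed. For every $M>2^{12}$ we construct an operator satisfying (1) with an orbit whose increments are bounded below by a multiple of $h^{1/2}(\log 1/h)^{\gamma'}$, where $\gamma'=\frac12\log_2M-6$. Thus the critical Hölder exponent is $1/2$, it is not attained in general, and the best power of the logarithm is of order $\log M$ as $M\to\infty$.

## §I The inequality without a smoothing effect

We shall use two estimates valid for every maximal monotone operator [1, §II.1 and Theorem 7]. For $x\in C$ and $0\le\tau\le t$, with $t>0$,

$$|x-S(\tau)x|\le 3|x-J_tx|,\qquad |x-J_tx|\le\frac2t\int_0^t|x-S(s)x|\,ds. \tag{2}$$

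They show that (1) amounts to a property of the orbits alone:

$$|x-S(\tau)x|\le Q\,|x-S(t)x|\qquad\forall x\in C,\ 0\le\tau\le t. \tag{3}$$

More precisely, (1) implies (3) with $Q=3M$, and (3) implies (1) with $M=2Q$.

**Remarks.**

1) Property (3) holds with $Q=2$ whenever the orbits are self-contracted in the sense of [4]. A counterpart of (1) for gradient descent appears in [10].

2) For bounded analytic linear semigroups, (1) is the strong converse inequality of Ditzian and Ivanov [5]. Conversely, let $A$ be linear and densely defined, and assume (3). We argue in the spirit of Kato [6]. Complexify $H$, take $z\in D(A)$ and a real $\xi\ne0$, and put $g=Az-i\xi z$. Then $|z-e^{i\xi s}S(s)z|\le s|g|$. With $t=2\pi/|\xi|$ we get
$$2|z|\le|z-S(t/2)z|+|z+S(t/2)z|\le(Q+\tfrac12)\,t\,|g|.$$
Hence $\|(A-i\xi)^{-1}\|\le\pi(Q+\frac12)/|\xi|$, and the semigroup is analytic. In particular $S(t)H\subset D(A)$ for $t>0$.

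The last conclusion has no nonlinear analogue.

**Theorem 1.** *There is a maximal monotone operator in $L^2(0,\infty)$ satisfying (1) with $M=e/(e-1)<1+1/\sqrt2$, and a point $f\in C$, such that*
$$\liminf_{h\downarrow0}h^{-1/2}|S(t+h)f-S(t)f|>0\qquad\forall t\ge0 .$$
*In particular $S(t)f\notin D(A)$ for every $t\geq 0$.*

**Proof.** Let $C$ be the cone of nonincreasing functions in $L^2(0,\infty)$, and let $A_0f=-f'$ with domain $H^1(0,\infty)$. The resolvent
$$(I+tA_0)^{-1}f=\int_0^\infty e^{-s}f(\cdot+st)\,ds$$
leaves $C$ invariant. Therefore $A=A_0+\partial I_C$, where $I_C$ is the indicator function, is maximal monotone (see the remark after Theorem 3 in [1]). The closure of its domain is $C$. On $C$ its resolvent is that of $A_0$, and $S(t)f=f(\cdot+t)$.

For $f\in C$ we have pointwise
$$0\le f-J_tf\le\sum_{j\ge0}e^{-j}\big[f(\cdot+jt)-f(\cdot+(j+1)t)\big].$$
Each bracket has norm at most $|f-S(t)f|$, and (1) follows.

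Finally take $f=\sum_{n\ge1}2^{-n}1_{[0,n]}$. If $n>t+h$, then $|S(t+h)f-S(t)f|\ge2^{-n}h^{1/2}$. ∎

## §II A regularizing effect, and applications

I know of no earlier regularity theorem for nonlinear semigroups that assumes only (1).

**Theorem 2.** *Suppose (1) holds with $M\ge1$, and put $\gamma=\log_2M+10$. For $x\in C$ and $0<h\le t$,*

$$|S(t+h)x-S(t)x|\le 9\Big(\frac ht\Big)^{1/2}\Big(2\log_2\frac{2t}h\Big)^{\gamma}|x-J_tx|. \tag{4}$$

*If in addition the maps $S(t)$ are affine on $C$, the right-hand side can be replaced by $1440\,M\,(h/t)^{1/2}|x-J_tx|$.*

The idea is to apply (3) to an average of the orbit over an arithmetic progression. Such an average almost returns to itself after one step, so by (3) it can hardly move during that step. This bounds a Fourier coefficient of the orbit.

Let $Q=3M$ and $u(s)=S(s)x$. Set
$$\omega(a,\lambda)=\sup\{|u(s+r)-u(s)|:\ s\ge a,\ 0\le r\le\lambda\}.$$
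Since $|u(s+r)-u(s)|$ is nonincreasing in $s$, it is enough to take $s=a$ in this supremum. Throughout, $a\ge0$.

**Lemma 1.** *For $\lambda>0$ and an integer $N\ge1$, define in the complexification of $H$*
$$\hat u_N(s)=\frac1\lambda\int_0^\lambda u(s+r)e^{-2\pi iNr/\lambda}dr .$$
*Then, for every $L>0$,*
$$\frac1L\int_a^{a+L}|\hat u_N(s)|^2ds\le Q^2\omega(a,\lambda)^2\Big(\frac2{N^2}+\frac{4\lambda}{NL}\Big).$$

**Proof of Lemma 1.** Put $\ell=\lambda/N$ and
$$y(s)=\frac1N\sum_{k=0}^{N-1}u(s+k\ell),\qquad V(s)=\frac1N\sum_{k=0}^{N-1}|u(s+k\ell)-y(s)|^2 .$$
Since $C$ is convex, $y(s)\in C$. We have
$$|S(\tau)y(s)-y(s+\tau)|^2+V(s+\tau)=\frac1N\sum_k|S(\tau)y(s)-u(s+k\ell+\tau)|^2\le V(s).$$
This is Zarantonello's inequality [11]. It shows that $V$ is nonincreasing, and that for $0\le\tau\le\ell$,

$$|S(\tau)y(s)-y(s+\tau)|\le\varepsilon(s):=\big(V(s)-V(s+\ell)\big)^{1/2}. \tag{5}$$

Next, $y(s+\ell)-y(s)=(u(s+\lambda)-u(s))/N$. Applying (3) at the point $y(s)$ and using (5) twice, we obtain for $s\ge a$ and $0\le\tau\le\ell$,
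$$|y(s+\tau)-y(s)|\le Q\,\omega(a,\lambda)/N+(Q+1)\varepsilon(s).$$
The same bound holds for $|\hat u_N(s)|$, because
$$\hat u_N(s)=\frac1\ell\int_0^\ell\big(y(s+\tau)-y(s)\big)e^{-2\pi i\tau/\ell}d\tau .$$
Finally $\int_a^{a+L}\varepsilon^2\le\ell V(a)$, and
$$V(a)=\frac1{2N^2}\sum_{j,k}|u(a+j\ell)-u(a+k\ell)|^2\le\tfrac12\omega(a,\lambda)^2.$$
The lemma follows since $Q+1\le2Q$. ∎

Now put
$$\mu_h(s)=\frac1h\int_0^hu(s+r)\,dr,\qquad Y_h(s)=\mu_h(s+h)-\mu_h(s).$$

**Lemma 2.** *If $0<4h\le\lambda\le L$, then*
$$\frac1L\int_{a+\lambda/2}^{a+L}|Y_h(s)|^2ds\le144\,Q^2\omega(a,\lambda)^2\Big(\frac h\lambda+\frac\lambda L\Big).$$

**Proof of Lemma 2.** Fix $s$ and extend $r\mapsto u(s+r)$ periodically from $[0,\lambda)$. This does not change $Y_h(s+r)$ for $0\le r\le\lambda/2$.

Let $\theta=2\pi h/\lambda$. Passing from a periodic function to its $Y_h$ multiplies the $N$-th Fourier coefficient by $(e^{iN\theta}-1)^2/(iN\theta)$. For $N\geq1$ the modulus $w_N$ of this factor is at most $\min(N\theta,4/(N\theta))$. By Parseval's identity,

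$$\frac1\lambda\int_0^{\lambda/2}|Y_h(s+r)|^2dr\le2\sum_{N\ge1}w_N^2|\hat u_N(s)|^2. \tag{6}$$

Comparison with integrals gives
$$\sum_{N\ge1}\frac{w_N^2}{N^2}\le\int_0^\infty\min\Big(\theta^2,\frac{16}{\theta^2z^4}\Big)dz=\frac{8\theta}3,\qquad
\sum_{N\ge1}\frac{w_N^2}{N}\le\int_0^\infty\min\Big(2\theta,\frac{16}{\theta^2z^3}\Big)dz=6 .$$
Average (6) over $s\in[a,a+L]$. The left side is then at least $\frac1{2L}\int_{a+\lambda/2}^{a+L}|Y_h|^2$. By Lemma 1 the right side is at most $2Q^2\omega(a,\lambda)^2(16\theta/3+24\lambda/L)$. Since $128\pi/3<144$, the claim follows. ∎

**Lemma 3.** *If $0<h\le\lambda\le L$, then*

$$\omega(a+L,h)\le160\,Q\Big(\frac h\lambda+\frac\lambda L\Big)^{1/2}\omega(a,\lambda). \tag{7}$$

**Proof of Lemma 3.** For $h>\lambda/4$ this follows from $\omega(a+L,h)\le\omega(a,\lambda)$. Suppose $4h\le\lambda$, and put $h_j=2^{-j}h$.

We have $\mu_{2h}-\mu_h=\frac12Y_h$, and $\mu_{h_j}\to u$ uniformly. Hence
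$$u(s+h)-u(s)=Y_h(s)-\frac12\sum_{j\ge1}\big(Y_{h_j}(s+h)-Y_{h_j}(s)\big).$$
Take $L^2$ norms over $I=[a+\lambda/2,\ a+L-h]$. To estimate $Y_{h_j}$, use Lemma 2 with $h_j$ and $2^{-j/2}\lambda$ in place of $h$ and $\lambda$. This yields
$$\|u(\cdot+h)-u\|_{L^2(I)}\le12\,Q\,L^{1/2}\omega(a,\lambda)\Big(\frac h\lambda+\frac\lambda L\Big)^{1/2}\sum_{j\ge0}2^{-j/4}.$$
The series has sum less than $6.3$. The interval $I$ has length at least $L/4$, and on it
$$|u(s+h)-u(s)|\ge|u(a+L+h)-u(a+L)|.$$
Thus this last increment is bounded by the right side of (7). The same argument applies to every smaller $h$, which proves (7). ∎

**Proof of Theorem 2.** Since $160\sqrt2\,Q\le2^{10}M=2^\gamma$, Lemma 3 gives

$$\frac{\omega(a+L,h)}{h^{1/2}}\le2^\gamma\,\frac{\omega(a,\lambda)}{\lambda^{1/2}}\qquad\text{if } h\le\lambda\le L\text{ and }\lambda^2\le hL. \tag{8}$$

Set
$$L_k=2^{-k}t,\qquad a_k=t-L_k,\qquad\lambda_k=2^{-(2^k+k+2)}\,t .$$
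Then $a_0=0$ and $\lambda_0=t/8$. For $k\geq1$ we have $a_k=a_{k-1}+L_k$, $\lambda_{k-1}\le L_k$ and $\lambda_{k-1}^2=\lambda_kL_k$.

If $\lambda_k\le h\le\lambda_{k-1}$, then $k$ applications of (8) give
$$\omega(t,h)\le\omega(a_k,h)\le2^{k\gamma}(8h/t)^{1/2}\omega(0,t).$$
Moreover $2^k\le2\log_2(t/h)$, because $h\le\lambda_{k-1}$. If $t/8\le h\le t$, we simply have $\omega(t,h)\le(8h/t)^{1/2}\omega(0,t)$. By (2), $\omega(0,t)\le3|x-J_tx|$, and (4) follows in both cases.

When $S(\tau)$ is affine, the left side of (5) vanishes. The terms containing $\lambda/L$ then disappear from the three lemmas, and it suffices to take $a=0$ and $\lambda=L=t$ in (7). ∎

**Remark.** The semigroup of Theorem 1 is affine. So for affine semigroups on convex sets the exponent $1/2$ is attained and cannot be increased.

### Two applications

For subdifferentials, part (a) below is the remark following Theorem 10 in [1] (see also Konishi [8]), and part (b) is Bruck's theorem [3].

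**Theorem 3.** *Suppose (1) holds.*

*(a) $S(t)$ is compact for every $t>0$ if and only if $(I+A)^{-1}$ is compact.*

*(b) If $0\in R(A)$, then for every $x\in C$ the orbit $S(t)x$ converges weakly to a zero of $A$ as $t\to\infty$.*

**Proof.** (a) By [1, Theorem 10], the semigroup is compact if and only if the resolvent is compact and the orbits starting in any bounded subset of $C$ are equicontinuous at each $t_0>0$. For $s,s'\ge t_0/2$,
$$|S(s)x-S(s')x|\le|S(t_0/2+|s-s'|)x-S(t_0/2)x|.$$
Since $I-J_{t_0/2}$ is bounded on bounded sets, (4) supplies the equicontinuity.

(b) We have $|x-J_tx|\le\operatorname{dist}(x,A^{-1}0)$. Hence (4) gives $S(t+h)x-S(t)x\to0$ for each $h>0$. As $I-S(h)$ is demiclosed, every weak cluster point of the orbit is fixed by every $S(h)$, and so is a zero of $A$. The distance from $S(t)x$ to any zero is nonincreasing, and Opial's argument [9] gives weak convergence. ∎

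## §III The logarithm cannot be removed

**Theorem 4.** *Let $M>2^{12}$ and $\gamma'=\frac12\log_2M-6$. There exist a maximal monotone operator in a separable Hilbert space satisfying (1) with this $M$, a point $x\in C$ and a constant $\eta>0$ such that*

$$|S(t+h)x-S(t)x|\ge\eta\,h^{1/2}\Big(\log\frac2h\Big)^{\gamma'}\qquad\forall t\in[0,1],\ \forall h\in(0,1]. \tag{9}$$

The orbit will be a sequence of travelling pulses, the $k$-th having height $b^k$ and a very small width $\ell_k$. Under pure translation, averages of this orbit would violate (3). We therefore add a friction that acts on the $k$-th component only when the preceding component has lost part of its norm, as happens under averaging. The scales are so far apart that this switch does not destroy contractivity.

The proof has four parts.

- Part A: the convex set.
- Part B: the contraction semigroup.
- Part C: verification of (1).
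- Part D: the irregular orbit.

### Part A. The convex set

Put $b=2^{-12}M>1$, and define
$$\ell_0=1,\qquad\ell_{k+1}=\Big(\frac{\ell_k}{32b}\Big)^4,\qquad p_k(s)=b^ke^{-s/\ell_k}1_{\{s>0\}} .$$
Write $\|\cdot\|$ for the norm of $L^2(\mathbb R)$ and $T_\tau g=g(\cdot-\tau)$. Let $c_k=\|p_k\|=b^k(\ell_k/2)^{1/2}$. Then

$$\ell_{k+1}\le\frac{\ell_k}{16},\qquad c_{k+1}\le\frac{c_k}2,\qquad\sum_k\ell_k^{1/2}\le2,\qquad(p_k,T_\tau p_k)=c_k^2e^{-|\tau|/\ell_k}. \tag{10}$$

Let $H=\bigoplus_{k\ge0}L^2(\mathbb R)$. Let $C$ consist of all $f=(f_k)$ of the form $f_k=p_k*\nu_k$, where the $\nu_k$ are measures on $\mathbb R$ with
$$\nu_0\ge\nu_1\ge\nu_2\ge\dots\ge0,\qquad\nu_0(\mathbb R)\le1 .$$
For $f\in C$ we have $\|f_k\|\le c_k$, so $C\subset H$. For $f_k\in L^2(\mathbb R)$, the relation $f_k=p_k*\nu_k$ is equivalent to

$$f_k'+f_k/\ell_k=b^k\nu_k \tag{11}$$

in the sense of distributions. It follows that $C$ is closed and convex.

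### Part B. The contraction semigroup

Let $\sigma(z)=\min\{1,(3-4z)^+\}$. This function is $4$-Lipschitz, equals $1$ for $z\le\frac12$, and vanishes for $z\ge\frac34$. For $k\ge1$ and $z\ge0$ put
$$F_k=\frac{4b\,c_{k-1}}{\ell_{k-1}},\qquad q_k(z)=\frac{F_k}{\max(z,F_k\ell_k)}+\frac{F_k}{c_k}.$$
For a sequence $n=(n_k)$ of nonnegative numbers set
$$\sigma_k=\sigma(n_{k-1}/c_{k-1}),\qquad r_k=\sigma_k^2\,q_k(n_k),\qquad\rho_0=1,\qquad\rho_k=1+r_1+\dots+r_k .$$
Each $\rho_k$ is a bounded Lipschitz function of $n_0,\dots,n_k$.

Given $f\in C$, the triangular system
$$n_k'=-\rho_k(n)\,n_k,\qquad n_k(0)=\|f_k\|$$
has a unique global solution. Define
$$a_k(t)=\exp\Big(-\int_0^t\rho_k(n(s))\,ds\Big),\qquad (S(t)f)_k=a_k(t)\,T_tf_k .$$
Since $1\ge a_0\ge a_1\ge\dots>0$, the map $S(t)$ leaves $C$ invariant. The semigroup law follows from $\|(S(t)f)_k\|=n_k(t)$ and uniqueness for the system. Continuity in $t$ follows by dominated convergence.

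We prove that $S(t)$ is a contraction. As $T_t$ is an isometry, we may disregard it and consider $g_k(t)=a_k(t)f_k$. These functions solve $g_k'=-\rho_kg_k$, where $\rho_k$ is evaluated at the norms $\|g_j\|$. It is therefore enough to prove, for every $K$,

$$\sum_{k=0}^K(\rho_kg_k-\tilde\rho_k\tilde g_k,\ g_k-\tilde g_k)\ge0\qquad\text{whenever }\|g_k\|,\|\tilde g_k\|\le c_k\text{ for all }k. \tag{12}$$

Tildes denote quantities computed from $\tilde g$. Put $\Delta_k=\|g_k-\tilde g_k\|$ and $\Delta^2=\sum_{k\le K}\Delta_k^2$. The left side of (12) equals
$$\Delta^2+\sum_{1\le j\le k\le K}E_{jk},\qquad E_{jk}=(r_jg_k-\tilde r_j\tilde g_k,\ g_k-\tilde g_k).$$

*The terms with $k=j$.* The map $G(v)=q_j(\|v\|)v$ is the sum of $(F_j/c_j)v$ and the projection of $v/\ell_j$ onto the ball of radius $F_j$ centred at $0$. Hence it is strongly monotone with constant $F_j/c_j$, and $\|G(v)\|\le2F_j$ for $\|v\|\le c_j$.

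By symmetry we may assume $\sigma_j\ge\tilde\sigma_j$. Write
$$r_jg_j-\tilde r_j\tilde g_j=\sigma_j^2\big(G(g_j)-G(\tilde g_j)\big)+(\sigma_j^2-\tilde\sigma_j^2)G(\tilde g_j).$$
Then
$$E_{jj}\ge\frac{F_j}{c_j}\sigma_j^2\Delta_j^2-4F_j(\sigma_j-\tilde\sigma_j)\sigma_j\Delta_j\ge-4F_jc_j(\sigma_j-\tilde\sigma_j)^2\ge-\frac{64F_jc_j}{c_{j-1}^2}\Delta_{j-1}^2 .$$
By the definition of $\ell_j$,
$$\frac{64F_jc_j}{c_{j-1}^2}=256\,b^2\ell_j^{1/2}\ell_{j-1}^{-3/2}=\tfrac14\ell_{j-1}^{1/2}\le\tfrac14 .$$
So $\sum_jE_{jj}\ge-\Delta^2/4$.

*The terms with $k>j$.* Since $r_j\ge0$, we have $E_{jk}\ge-|r_j-\tilde r_j|\,c_k\Delta_k$.

The function $q_j$ has Lipschitz constant $1/(F_j\ell_j^2)$. It is bounded by $2/\ell_j$, because $F_j\ell_j/c_j=4(\ell_j/\ell_{j-1})^{1/2}\le1$. With $\Lambda_j=\ell_{j-1}/(c_{j-1}\ell_j^2)$, it follows from (10) that
$$|r_j-\tilde r_j|\le\frac{\Delta_j}{F_j\ell_j^2}+\frac{16\Delta_{j-1}}{c_{j-1}\ell_j}\le\Lambda_j(\Delta_j+\Delta_{j-1})\le\sqrt2\,\Lambda_j\Delta .$$
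Also $\sum_{j<k\le K}c_k\Delta_k\le\sqrt2\,c_{j+1}\Delta$, and
$$\Lambda_jc_{j+1}=b^2(\ell_{j+1}\ell_{j-1})^{1/2}\ell_j^{-2}=\ell_{j-1}^{1/2}/1024 .$$
Therefore $\sum_{j<k}E_{jk}\ge-\Delta^2/256$. This proves (12).

By Kōmura's theorem ([7]; see [2, Théorème 4.1]), a continuous contraction semigroup on a closed convex subset $C$ of a Hilbert space is generated by $-A$ for a unique maximal monotone $A$ with $\overline{D(A)}=C$. We take this $A$.

### Part C. Verification of (1)

Fix $f\in C$ and $t>0$. From now on $n_k$ denotes the initial norm $\|f_k\|$. Put
$$\delta_k(\tau)=\|f_k-a_k(\tau)T_\tau f_k\|,\qquad d_k(\tau)=\|f_k-T_\tau f_k\|,\qquad e_k(\tau)=b^k\|1_{[0,\tau]}*\nu_k\|,$$
and let $m_k=n_k\min(1,t/\ell_k)$. Expanding the square gives

$$\delta_k^2=(1-a_k)^2n_k^2+a_kd_k^2. \tag{13}$$

In particular,

$$(1-a_k)n_k\le\delta_k\le(1-a_k)n_k+d_k,\qquad d_k\le\delta_k+(1-a_k)n_k\le2\delta_k. \tag{14}$$

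Since $f_k-T_\tau f_k=1_{[0,\tau]}*f_k'$, equation (11) yields

$$|d_k(\tau)-e_k(\tau)|\le\tau n_k/\ell_k. \tag{15}$$

The measures are positive and ordered, so $e_k$ is nondecreasing in $\tau$ and $e_k\le b\,e_{k-1}$. Using (15) and $d_k\le2n_k$, we find $d_k(\tau)\le d_k(t)+2m_k$ for $\tau\le t$. As $a_k$ is decreasing in time, (14) then gives

$$\delta_k(\tau)\le3\delta_k(t)+2m_k\qquad(0\le\tau\le t). \tag{16}$$

It remains to bound $m_k$. The next lemma says that a component of large norm is necessarily displaced by translation.

**Lemma 4.** *If $n_k>c_k/2$, then $d_k(t)\ge\frac1{80}c_k\min(1,t/\ell_k)$.*

**Proof of Lemma 4.** Let $P=\frac1N\sum_{j=0}^{N-1}T_{jt}$ and $\kappa=\coth(t/2\ell_k)$. Since $\nu_k(\mathbb R)\le1$, (10) gives
$$\|Pf_k\|^2\le\|Pp_k\|^2\le\frac{c_k^2}N\sum_{j\in\mathbb Z}e^{-|j|t/\ell_k}=\frac{\kappa c_k^2}N .$$
On the other hand, $\|f_k-Pf_k\|\le\frac12(N-1)d_k(t)$. Choosing $N=\lceil16\kappa\rceil$ we get
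$$c_k/2<c_k/4+8\kappa\,d_k(t).$$
We conclude by using $\tanh(z/2)\ge\frac25\min(1,z)$ for $z\geq0$. ∎

**Lemma 5.** *We have $m_0\le2\delta_0(t)$, and $m_k\le2\delta_k(t)+640\,b\,\delta_{k-1}(t)$ for $k\ge1$.*

**Proof of Lemma 5.** We use the inequality $\min(1,z)\le2(1-e^{-z})$. Since $a_0(t)=e^{-t}$, it gives the first assertion by (14).

Let $k\ge1$. From $p_k\le b^k\sum_{j\ge0}e^{-jt/\ell_k}1_{[jt,(j+1)t]}$ we get $(1-e^{-t/\ell_k})n_k\le e_k(t)$. Together with (15), this gives

$$m_k\le2e_k(t)\le2b\,e_{k-1}(t)\le2b\,d_{k-1}(t)+\tfrac12tF_k. \tag{17}$$

There are three cases.

*(i) $m_k\ge tF_k$.* Then (17) and (14) give $m_k\le4b\,d_{k-1}(t)\le8b\,\delta_{k-1}(t)$.

*(ii) $m_k<tF_k$ and $n_{k-1}>c_{k-1}/2$.* By Lemma 4 and (14),
$$m_k\le\min(c_k,tF_k)\le4b\,c_{k-1}\min(1,t/\ell_{k-1})\le320\,b\,d_{k-1}(t)\le640\,b\,\delta_{k-1}(t).$$

*(iii) $m_k<tF_k$ and $n_{k-1}\le c_{k-1}/2$.* Norms decrease along the flow, so $\sigma_k=1$ at all times. Thus $z(s)=a_k(s)n_k$ satisfies $z'\le-\min(F_k,z/\ell_k)$. By (14), $\delta_k(t)\ge n_k-z(t)$.

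If $z(t)\le n_k/2$, then $\delta_k(t)\ge n_k/2\geq m_k/2$. Otherwise $z>n_k/2$ on $[0,t]$, and
$$\delta_k(t)\ge t\min\big(F_k,\ n_k/(2\ell_k)\big)\ge m_k/2 . \qquad ∎$$

Combining (16) with Lemma 5, and putting $\delta_{-1}=0$, we obtain
$$\delta_k(\tau)\le7\delta_k(t)+1280\,b\,\delta_{k-1}(t)\qquad(0\le\tau\le t).$$
Taking $\ell^2$ norms in $k$ gives (3) with $Q=1287\,b$. Since $2Q\le2^{12}b=M$, inequality (1) holds.

### Part D. The irregular orbit

Take $x=(p_k)_{k\ge0}$, which corresponds to all the $\nu_k$ being the Dirac mass at $0$. As $e^{-1/4}>3/4$, the solution of the triangular system on $[0,\frac14]$ is $n_k(s)=c_ke^{-s}$, with every $\sigma_k$ equal to $0$. Hence $(S(s)x)_k=e^{-s}T_sp_k$ on this interval.

Let $s\ge0$, $h>0$ and $s+h\le\frac14$. Choose $k$ with $\ell_{k+1}<h\le\ell_k$. By (13) and (10), the $k$-th component alone gives
$$|S(s+h)x-S(s)x|^2\ge2e^{-2s-h}c_k^2\big(1-e^{-h/\ell_k}\big)\ge\tfrac14\,b^{2k}h .$$
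The recursion for $\ell_k$ has the solution $\log(1/\ell_k)=\frac43(4^k-1)\log(32b)$. Therefore $\log(1/h)\le6\cdot4^k\log(32b)$. Since $b=4^{\gamma'}$, we arrive at
$$|S(s+h)x-S(s)x|\ge\frac12\,h^{1/2}\Big(\frac{\log(1/h)}{6\log(32b)}\Big)^{\gamma'}.$$
Replacing $A$ by $A/8$ preserves (1) and turns this estimate into (9). The proof of Theorem 4 is complete. ∎

**Remarks.**

1) Let $\gamma(M)$ be the infimum of the exponents $\gamma\geq0$ for which an estimate of the form (4), with a constant depending only on $M$ and $\gamma$, holds for all operators satisfying (1). Theorems 2 and 4 give
$$\tfrac12\log_2M-6\le\gamma(M)\le\log_2M+10\qquad(M>2^{12}).$$

2) The factor $2$ between the leading terms remains open. So does the question whether the logarithm is needed for small constants such as $M=1+1/\sqrt2$. For that constant, Theorems 1 and 2 show that the critical Hölder exponent is already $1/2$.
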